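# Learning Minimal Extensions of Sublanguages: Infinite Games, Coin Tosses and the Power Set Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner receives an infinite part of a language from a given class, and must eventually output only minimal languages of the class that contain this part. This is one of the models of sublanguage learning introduced by Jain and Kinber, who asked for structural characterizations of their models and proposed a variant for dense sublanguages. We show that deciding whether an indexed family has a learner in this model, computable or not, is exactly as hard as deciding the winner of a $\Sigma^0_3$ game. Thus no $\Pi^1_1$ or $\Sigma^1_1$ condition characterizes learnability. We also determine exactly which sets the learners can be forced to compute. For dense sublanguages, we construct an indexed family of recursive languages that has a learner, although this cannot be proved in second order arithmetic, or in set theory without the power set axiom. All our families are learnt with probability one by a simple coin-tossing machine, including those that have no deterministic learner at all.

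## 1 Introduction

In Gold's model of learning in the limit [Gol67], a class of languages can be unlearnable for two reasons. The data may fail to carry enough information, or no algorithm may be able to use it. The first obstacle is well understood. A countable class has a learner, not necessarily a computable one, just in case each of its languages has a finite tell-tale set [Ang80]. For an indexed family of recursive languages this condition is arithmetical, and when it holds there is an arithmetical learner. One usually expects a new model of learning to admit a theorem of the same kind.

Jain and Kinber [JK08] studied learners that see only a part of the target language and must extend it in a sensible way. They characterized some of their models and asked for further characterizations, in particular structural ones. They also suggested restricting the inputs to dense sublanguages. We address both questions for the task of finding a least general explanation of the data. Specifically, we consider

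(1) the model **ResInfMWSubBc** of [JK08], abbreviated here to **InfMin**: on any text for an infinite subset $S$ of a language in the class, almost all conjectures must be grammars for minimal languages of the class containing $S$;

(2) the model $\mathbf{Dense}_\delta\mathbf{Min}$, in which the same is required only when $S$ has lower density at least $\delta$ in a language of the class.

It turns out that neither model admits anything like Angluin's theorem. The set of indices of indexed families that have an **InfMin**-learner is complete for the class $\Game\Sigma^0_3$ (Theorem 9). That is, it is equivalent to the problem of deciding who wins an infinite game with a $\Sigma^0_3$ winning condition. This excludes every tell-tale condition. It also excludes every condition that forbids an arithmetically described infinite configuration, such as a chain or a tree of languages. The sets that one can force all learners of a learnable family to compute are exactly those that belong to $\Game\Sigma^0_3$ together with their complements (Theorem 10). In particular, a learnable family need not have a hyperarithmetical learner.

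For dense sublanguages the obstacle is stronger. For each rational $\delta\in(0,1)$ we construct an indexed family whose learnability is a theorem of ZFC, but is not provable without the power set axiom (Theorem 12). This is not a disguised consistency statement, since it remains unprovable when all true $\Pi^1_2$ sentences are added as axioms. Consequently, no necessary $\Pi^1_2$ condition for learnability can be proved sufficient in second order arithmetic (Corollary 13).

All these families are easy for a learner that can toss coins. A probabilistic machine learns each of them with probability one, and one of them has no deterministic learner relative to any oracle (Theorem 8).

The results come from one construction (Theorem 7). The class contains a language $B_a$ for each binary string $a$. By withholding certain data forever, the text can make $B_a$ non-minimal, and we then say that it *bans* $a$. A learner can propose a strategy $f$ for a game by conjecturing $B_a$ for longer and longer prefixes $a$ of $f$. We arrange that a text can ban infinitely many of these prefixes only by exhibiting a strategy that beats $f$. The main work is the converse. An arbitrary learner need not follow any single $f$, and yet a winning strategy for the opponent must yield a text on which that learner fails.

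Inference of minimal concepts goes back to Mukouchi [Muk94], who gave sufficient conditions, and to Kobayashi and Yokomori [KY95], who characterized related criteria. Kleinberg and Wei [KW25] study identification from partial enumeration by arbitrary learners, which corresponds to the model **InfSubBc** of [JK08], and give a topological condition for it. Our notion of density is the one they use for language generation. Beros [Ber14] located the index sets of several classical criteria, for computable learners, in the arithmetical hierarchy. Pitt [Pit89] showed that success probability above $1/2$ adds no power in the identification of recursive functions. The advantages of randomization found in [FKW88] concern computable learners using nonstandard numberings. A learnability statement independent of ZFC appears in [BHM+19], for a statistical problem over an uncountable domain. Our statement is true, and concerns a recursively presented countable class.

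On the logical side, Friedman [Fri71] discovered that determinacy needs the power set axiom, and Martin sharpened this to $\Sigma^0_4$ games (see [Mar18, MS12]). Welch [Wel11, Wel15] located the winning strategies of $\Sigma^0_3$ games. Our contribution is the reduction of such games to learning.

## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory and [JK08] for learning. $N$ is the set of natural numbers, and $W_i$ is the r.e. set with grammar $i$. An *indexed family* is a class $\{L_i\mid i\in N\}$ for which "$x\in L_i$" is decidable uniformly in $i$ and $x$. A program deciding this relation is an *index* of the family.

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$, and $\mathrm{content}(T)$ is the set of numbers in it. For any sequence $z$, we write $z[n]$ for its initial segment of length $n$. A *learner* is an arbitrary function from finite initial segments of texts to grammars. A *machine* is a computable learner. A *string* is a finite binary sequence. The letters $a,b,e$ range over strings, and $f,g$ over infinite binary sequences.

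In a *game*, players I and II alternately choose natural numbers, and I wins if the resulting sequence $p$ satisfies a given condition. Let $\Gamma$ be a level of the arithmetical hierarchy. A set $Z\subseteq N$ belongs to $\Game\Gamma$ if there is a $\Gamma$ relation $G$ such that $n\in Z$ just in case I has a winning strategy for the condition $G(n,p)$.

For $\Gamma=\Sigma^0_3$ and $\Gamma=\Pi^0_4$ we may assume that all moves are bits: numbers are written in unary, and a player who never finishes a number loses. Strategies are then coded by infinite binary sequences. We write $f*g$ for the play of I's strategy $f$ against II's strategy $g$.

We use the following known facts.

**Lemma 1**

*(a) [Mar75] In a game with a Borel winning condition, one of the players has a winning strategy.*

*(b) (See [Mos09].) $\Game\Sigma^0_3$ contains all $\Pi^1_1$ sets and all $\Sigma^1_1$ sets.*

*(c) [Wel15, Theorem 2.17 and the discussion following it] If I wins a game with a $\Sigma^0_3$ winning condition, then I has a winning strategy such that every set recursive in it belongs to $\Game\Sigma^0_3$.*

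We also use a standard normal form. Every $\Sigma^0_4$ property of an infinite sequence $z$ can be effectively written as

$$(\exists j)(\forall k)[\,R(j,k,z[n])\text{ holds for only finitely many }n\,],\tag{1}$$

with $R$ recursive. The same holds for $\Pi^0_3$ properties with $j$ omitted. Let $\kappa(j,z[n])$ be the least $k\le n$ such that $R(j,k,z[n])$, or $n$ if there is none. Then (1) is equivalent to

$$(\exists j)[\,\lim_n\kappa(j,z[n])=\infty\,].\tag{2}$$

## 3 Learning Minimal Extensions: Definitions and a Construction

Let $\mathrm{Min}_{\mathcal L}(S)$ be the set of $\subseteq$-minimal members of $\{L\in\mathcal L\mid S\subseteq L\}$. Throughout, $\delta$ is a rational number with $0<\delta<1$. A set $S$ is *$\delta$-dense in* an infinite language $L$ if $S\subseteq L$ and

$$\liminf_n\ \frac{\mathrm{card}(S\cap[0,n))}{\mathrm{card}(L\cap[0,n))}\ \ge\ \delta .$$

**Definition 2**

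(a) $\mathbf M$ *succeeds* on a text $T$, with respect to $\mathcal L$, iff $W_{\mathbf M(T[n])}\in\mathrm{Min}_{\mathcal L}(\mathrm{content}(T))$ for all but finitely many $n$.

(b) [JK08] $\mathbf M$ is an **InfMin**-*learner* for $\mathcal L$ iff it succeeds on every text for an infinite subset of a language in $\mathcal L$.

(c) $\mathbf M$ is a $\mathbf{Dense}_\delta\mathbf{Min}$-*learner* for $\mathcal L$ iff it succeeds on every text for a set that is $\delta$-dense in a language in $\mathcal L$.

(d) A probabilistic machine learns $\mathcal L$ *with probability one*, in either model, iff on each text in question it succeeds with probability one over its fair coin tosses.

Part (b) is equivalent to **ResInfMWSubBc**. That criterion requires the conjectured language to belong to $\mathcal L$ and to lie between the input and a minimal language containing it, so the conjectured language is that minimal language.

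For the rest of this section, fix a relation $A(f,g)$. One should read it as "$g$ beats $f$". We treat two cases together.

*Case I:* $A$ is $\Pi^0_3$, and the model is **InfMin**.

*Case D:* $A$ is $\Sigma^0_4$, and the model is $\mathbf{Dense}_\delta\mathbf{Min}$.

By counting the occurrences of $R$ in (1), we obtain a recursive function $c$, nondecreasing as its two string arguments are extended, such that

$$A(f,g)\iff(\exists j)(\forall k)[\,c(j,k,f[n],g[n])\text{ is bounded in }n\,].$$

In Case I the argument $j$ and its quantifier are absent. We say that $g$ *refutes* a string $e$ if $A(f,g)$ holds for every $f$ extending $e$.

The next definition describes the evidence that a text must supply in order to ban infinitely many strings.

**Definition 3** A *record* is a finite or infinite sequence of triples $(a_i,b_i,m_i)$, $i=0,1,\ldots$, where $|a_i|=|b_i|$, each $b_i$ is a proper prefix of $b_{i+1}$, and $m_i\in N$. Thus $|a_i|\ge i$. The numbers $m_i$ are called *stamps*. For an infinite record $z$, let $g_z=\bigcup_i b_i$.

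(a) In Case I, a record is *allowed* iff, whenever $i<i'$ and $a_i$ is a prefix of $a_{i'}$, we have $c(k,a_i,b_i)=c(k,a_{i'},b_{i'})$ for all $k\le i$. An infinite record is *valid* iff it is allowed.

(b) In Case D, every record is *allowed*. An infinite record is *valid* iff at least one of the following holds:

(V1) $(\exists j)(\forall k)[\,c(j,k,a_n[n],b_n[n])$ is bounded in $n\,]$;

(V2) each $a_i$ is a prefix of only finitely many $a_n$.

These notions do not depend on the stamps. A sequence of strings $a_0,a_1,\ldots$ of increasing lengths is *$g$-allowed* (*$g$-valid*) if the choice $b_i=g[|a_i|]$ makes it an allowed (valid) record. A sequence of finite sequences *converges* to $z$ if, for each $n$, almost all of them extend $z[n]$.

Our first lemma says that valid records are sound evidence. It also says that such evidence can be selected, in the limit, from any stream of refuted strings.

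**Lemma 4**

*(a) If $z$ is valid and infinitely many of its strings $a_n$ are prefixes of $f$, then $A(f,g_z)$.*

*(b) For each $g$ there is a map $\mathrm{sel}$ that assigns, to every finite set $E$ of strings of distinct lengths, a $g$-allowed sequence of members of $E$, with the following property. If $e_0,e_1,\ldots$ have increasing lengths and are all refuted by $g$, then the sequences $\mathrm{sel}(\{e_0,\ldots,e_{s-1}\})$ converge to an infinite $g$-valid sequence.*

PROOF. (a) In Case I, given $k$, choose $i\ge k$ such that $a_i$ is a prefix of $f$. Every later $a_n$ that is a prefix of $f$ extends $a_i$. So the nondecreasing sequence $c(k,f[n],g_z[n])$ takes one value infinitely often, and is bounded.

In Case D, the hypothesis makes (V2) false, so (V1) holds. For infinitely many $n$ we have $a_n[n]=f[n]$ and $b_n[n]=g_z[n]$. Monotonicity of $c$ now gives $A(f,g_z)$.

(b) We define $\mathrm{sel}(E)=(a_0,a_1,\ldots)$ for both finite and infinite $E$. The *candidates* for $a_i$ are the members of $E$ longer than $a_{i-1}$. For $i=0$, all members are candidates. The sequence ends when the rule below yields nothing. For a given stream, write $E_s=\{e_0,\ldots,e_{s-1}\}$ and $E_\infty=\bigcup_sE_s$.

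*Case I.* Write $c_k(a)=c(k,a,g[|a|])$. Call $a\in E$ *$i$-stable in $E$* if $c_k(a')=c_k(a)$ for all $k\le i$ and all $a'\in E$ extending $a$. Let $a_i$ be the shortest candidate that is $i$-stable in $E$. The resulting sequence is $g$-allowed.

For $E_\infty$, each $a_i$ exists. Otherwise, starting from any candidate, we could build an infinite chain in $E_\infty$ along which $\sum_{k\le i}c_k$ strictly increases. Its union $f$ would extend a refuted string and fail to satisfy $A(f,g)$.

Convergence follows by induction on $i$. Once the first $i$ terms have settled, the term $a_i$ of $\mathrm{sel}(E_\infty)$ is an $i$-stable candidate in every $E_s$ containing it. Each of the finitely many shorter candidates fails to be $i$-stable in $E_s$ for all large $s$.

*Case D.* We adapt the proof of the low basis theorem [JS72]. Let $F_0,F_1,\ldots$ list all the following prefix-closed sets of strings:

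$$\{e\mid c(j,k,e,g[|e|])\le l\}\quad(j,k,l\in N),\qquad\quad\{e\mid a\text{ is not a prefix of }e\}\quad(a\text{ a string}).$$

The *profile* of a candidate $a$ for $a_i$ is the binary vector whose $p$-th entry, for $p\le i$, is 1 iff $a[i]\in F_p$. Let $a_i$ be the shortest candidate among those with the lexicographically greatest profile.

There are finitely many profiles for each $i$, so $\mathrm{sel}(E_\infty)$ is infinite. Once the first $i$ terms have settled and the term $a_i$ of $\mathrm{sel}(E_\infty)$ has entered $E_s$, it is also the next term of $\mathrm{sel}(E_s)$. This proves convergence. It remains to show that $\mathrm{sel}(E_\infty)$ is $g$-valid.

Let $U_0$ be the tree of all prefixes of members of $E_\infty$. If $U_p\cap F_p$ is infinite, put $p$ into a set $P$ and let $U_{p+1}=U_p\cap F_p$. Otherwise let $U_{p+1}=U_p$. We claim that

$$\text{if }p\in P,\text{ then }a_i[i]\in F_p\text{ for all but finitely many }i.\tag{3}$$

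Take $i\ge p$ so large that, for each $q\le p$ outside $P$, the finite tree $U_q\cap F_q$ has no string of length $i$. Let $q\le p$. If the profile of a candidate $a$ agrees with the characteristic function of $P$ below $q$, then $a[i]\in U_q$. If moreover $q\notin P$, then entry $q$ of this profile is 0. Thus, on the entries $0,\ldots,p$, no profile lexicographically exceeds the characteristic function of $P$.

On the other hand, $U_{p+1}$ contains arbitrarily long prefixes of members of $E_\infty$. Hence some candidate $a$ has $a[i]\in U_{p+1}$, and its profile attains this bound. So the profile of $a_i$ attains it as well, which proves (3).

By compactness, some $f$ is a path through all the trees $U_p$. If $f$ is a path through $F_p$, then $p\in P$. Now there are two possibilities. If $f$ extends a member of $E_\infty$, then $A(f,g)$ holds, and (3) applied to the sets of the first kind gives (V1). Otherwise no $a_i$ is a prefix of $f$, and (3) applied to the sets of the second kind gives (V2). ∎

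Next we represent records by missing data. A *node* is either an allowed finite record, or a triple $(u,\ell,m)$, where $u$ is an allowed finite record and $\ell,m\in N$. A node of the second kind is called a *stop*. The nodes form a tree, with order $\preceq$: records are ordered by extension, and the stop $(u,\ell,m)$ is a leaf whose parent is $u$.

The *stamp* of a nonempty record is its last stamp, and the stamp of $(u,\ell,m)$ is $m$. A record *bans* its strings $a_i$. The stop $(u,\ell,m)$ *bans* all strings of length at most $\ell$.

We shall construct a set $D$ and, for each node $v$ other than the root, a set $X_v\subseteq D$. In Case D we shall also construct infinite sets $Y_0,Y_1,\ldots$, disjoint from each other and from $D$. For a node $v$ and an infinite allowed record $z$, put

$$S_v=D-\bigcup\{X_u\mid u\preceq v,\ u\text{ not the root}\},\qquad S_z=\bigcap_nS_{z[n]}.$$

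A set $S\subseteq D$ *keeps* $v$ if $S\subseteq S_v$. It *bans* $a$ if it keeps a node that bans $a$. In Case I, $S$ is *admissible* if it is infinite. In Case D, $S$ is *admissible* if it is $\delta$-dense in $D\cup Y_j$ for some $j$.

**Lemma 5** *One can effectively construct the sets $D$, $X_v$ and $Y_j$ so that they are uniformly recursive, consist of even powers $2,4,8,\ldots$ of two, and satisfy the following.*

*(a) Every element of $X_v$ is at least the stamp of $v$.*

*(b) The nodes kept by an admissible set are pairwise comparable. If there are infinitely many of them, they are the initial segments of a valid record.*

*(c) Every $S_v$ is admissible. If $z$ is valid and $S_z$ is infinite, then $S_z$ is admissible.*

PROOF. We construct sets of positive integers, and afterwards apply the map $x\mapsto2^x$, which preserves (a), (b) and (c). Note that the nodes kept by a set are closed under predecessors. If they form an infinite chain, then none is a stop, and they are the initial segments of an infinite allowed record.

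*Case I.* Let $v_1,v_2,\ldots$ be a recursive list in which every node occurs infinitely often. Let $D$ be the set of positive integers, and let

$$X_v=\{x\in D\mid x\ge\text{the stamp of }v,\text{ and }v\not\preceq v_x\}.$$

Part (a) is immediate. Suppose that an infinite set keeps $v$ and $v'$. It has an element $x$ above both stamps, and then $v,v'\preceq v_x$. This gives (b). Part (c) holds because $S_v\supseteq\{x\mid v_x=v\}$.

*Case D.* Validity is a $\Sigma^0_4$ property, so we fix a recursive $\kappa$ expressing it as in (2). Let $\eta=1-\delta$.

A *conflict* is a pair $(v,v')$ of incomparable nodes, and has weight 1. A *test* is a pair $(u,j)$, where $u$ is a nonempty finite record and $j\in N$, and has weight $1/(1+\kappa(j,u))$. Fix a recursive list, with places $k=1,2,\ldots$, that contains each conflict infinitely often and each test exactly once. We arrange that the item in place $k$ involves only nodes with stamps at most $k$. Let $w_k$ be its weight.

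Divide the positive integers into consecutive blocks. Block $k$ consists of three consecutive intervals $H_k$, $P_k$, $Q_k$, of lengths

$$\delta n_k,\qquad\eta n_k,\qquad w_k\eta n_k .$$

Here $n_k$ is chosen so that these lengths are positive integers and the earlier blocks have total length at most $n_k/k$.

If item $k$ is a conflict $(v,v')$, put $P_k$ into $X_v$ and $Q_k$ into $X_{v'}$. If it is a test $(u,j)$, put $P_k$ into $Y_j$ and $Q_k$ into $X_u$. Let $D$ consist of the positive integers that lie in no $Y_j$. Elements of block $k$ are at least $k$, so (a) holds.

For (b), let $S\subseteq D$ be $\delta$-dense in $K=D\cup Y_j$. Suppose that block $k$ is contained in $K$ and that $S$ misses $P_k\cup Q_k$. Then the proportion of $S$ in $K$, counted up to the end of this block, is at most

$$\frac{\delta+1/k}{1+\eta w_k}.$$

Hence, for each $\varepsilon>0$, only finitely many such blocks have $w_k\ge\varepsilon$. If $S$ kept two incomparable nodes, there would be infinitely many such blocks of weight 1. So the kept nodes form a chain. If they are the initial segments of an infinite record $z$, then the blocks of the tests $(z[n],j)$ are all of this kind. Thus $\kappa(j,z[n])\to\infty$, and $z$ is valid.

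For (c), let $S=S_v$ and $j=0$, or let $S=S_z$ and choose $j$ with $\kappa(j,z[n])\to\infty$. Put $K=D\cup Y_j$. We count the elements of $K-S$ in block $k$.

- In the block of a conflict, at most one of $P_k,Q_k$ is removed, so there are at most $\eta n_k$ of them.
- In the block of a test $(u,j')$ with $j'\ne j$, they all lie in $Q_k$, so again there are at most $\eta n_k$.
- In the block of a test $(u,j)$, they comprise $P_k$, together with $Q_k$ when $u$ lies on the chain defining $S$. The blocks in which $Q_k$ is removed are finite in number, or their weights tend to 0.

So block $k$ contains at most $(\eta+\varepsilon_k)n_k$ elements of $K-S$, where $\varepsilon_k\to0$. Also $H_k\subseteq S$. Thus, from the end of $H_k$ to the end of block $k$, the proportion of $S$ in $K$ is at least $\delta/(1+1/k+\varepsilon_k)$. It does not decrease during $H_{k+1}$. Hence $S$ is $\delta$-dense in $K$. ∎

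We can now define the family. Effectively partition the odd numbers into infinite arithmetic progressions: one progression $R_a$ for each string $a$, and one progression $R_{a,v}$ for each string $a$ and node $v$ banning $a$. Let $\mathcal L_A$ consist of the following languages, where $r\in N$:

$$
\begin{aligned}
B_a&=D\cup R_a\cup\bigcup\{R_{a,v}\mid v\text{ bans }a\},\\
C_{a,v,r}&=S_v\cup\{x\in R_{a,v}\mid x\ge r\}&&(v\text{ bans }a),\\
K_{j,r}&=D\cup\{x\in Y_j\mid x\ge r\}&&(\text{in Case D only}).
\end{aligned}
$$

This is an indexed family of infinite languages, and an index for it can be computed from a definition of $A$.

**Lemma 6**

*(a) For $S\subseteq D$, $\ \mathrm{Min}_{\mathcal L_A}(S)=\{B_a\mid S\text{ does not ban }a\}$.*

*(b) For $S\subseteq D$, the model requires success on the texts for $S$ iff $S$ is admissible.*

*(c) There is a machine $\mathbf M_0$ with the following property. If $S\not\subseteq D$ and $S$ is contained in a language of $\mathcal L_A$, then on every text for $S$, $\mathbf M_0$ converges to a grammar for the least language of $\mathcal L_A$ containing $S$.*

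PROOF. (a) Increasing $r$ sufficiently makes $C_{a,v,r}$ or $K_{j,r}$ strictly smaller without changing its intersection with $D$. So these languages are never minimal for $S$. The proper subsets of $B_a$ in the class are exactly the languages $C_{a,v,r}$. One of them contains $S$ iff $S$ bans $a$.

(b) This is clear in Case I. In Case D, the set $D$ has density zero in $N$, whereas each $B_a$ and each $C_{a,v,r}$ contains an infinite arithmetic progression. So $S$ can be $\delta$-dense only in a language $K_{j,r}$, and this language differs finitely from $D\cup Y_j$.

(c) Let $r=\min(S-D)$. If $r\in Y_j$, the least language containing $S$ is $K_{j,r}$. If $r\in R_{a,v}$ and $S\subseteq C_{a,v,r}$, it is $C_{a,v,r}$. In the remaining cases $r$ lies in some $R_a$ or $R_{a,v}$, and $B_a$ is the only language containing $S$. The machine $\mathbf M_0$ applies this rule to the data seen so far. The value of $r$, and then the outcome of the inclusion test, settle after finitely many steps. ∎

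The following theorem is the source of all our results. Here "learner for $\mathcal L_A$" refers to **InfMin** in Case I and to $\mathbf{Dense}_\delta\mathbf{Min}$ in Case D.

**Theorem 7**

*(a) $\mathcal L_A$ is identifiable by a machine in Gold's sense, that is, $\mathcal L_A\in\mathbf{TxtEx}$. In the model under consideration, a probabilistic machine learns $\mathcal L_A$ with probability one.*

*(b) If $A(f,g)$ fails for all $g$, then $\mathcal L_A$ has a learner recursive in $f$.*

*(c) If $\mathbf M$ is a learner for $\mathcal L_A$, then for every $g$ there is an $\mathbf M$-recursive sequence of strings, with lengths tending to infinity, none of which is refuted by $g$.*

PROOF. Let $\mathbf M_f(T[n])$ be a grammar for $B_{f[n]}$ if $\mathrm{content}(T[n])\subseteq D$, and let it be $\mathbf M_0(T[n])$ otherwise. By Lemma 6, $\mathbf M_f$ can fail on a required text only if its content is an admissible set $S\subseteq D$ that bans infinitely many prefixes of $f$. By Lemma 5(b), an admissible set bans either finitely many strings, or exactly the strings $a_n$ of a valid record.

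(a) No language of $\mathcal L_A$ is contained in $D$, so $\mathbf M_0$ identifies $\mathcal L_A$. The probabilistic machine runs $\mathbf M_f$, where $f$ is its sequence of coin tosses. For a fixed admissible $S$, the sum of $2^{-|a|}$ over the banned strings $a$ is finite, since $|a_n|\ge n$. By the Borel–Cantelli lemma, almost every $f$ has only finitely many banned prefixes.

(b) By Lemma 4(a), a valid record has only finitely many prefixes of $f$ among its strings $a_n$. So $\mathbf M_f$ is a learner for $\mathcal L_A$.

(c) Suppose that there is no such sequence for some $g$. We build a text on which $\mathbf M$ fails. Say that a grammar $i$ *names* $a$ if $\min(R_a)\in W_i$. This relation is r.e. If $i$ names $a$ and $W_i\in\mathcal L_A$, then $W_i=B_a$.

At the start of stage $s$ we have

- strings $e_0,\ldots,e_{s-1}$ of increasing lengths, all refuted by $g$;
- an allowed record $u_s$ whose strings $a_i$ form $\mathrm{sel}(\{e_0,\ldots,e_{s-1}\})$, with $b_i=g[|a_i|]$;
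- a finite sequence $\sigma_s$ with $\mathrm{content}(\sigma_s)\subseteq S_{u_s}$.

Initially $u_0$ and $\sigma_0$ are empty. Stage $s$ has three steps.

*Step 1.* Fix $m$ greater than every number in $\sigma_s$. For each $\ell\ge|e_{s-1}|$ (each $\ell\ge0$ if $s=0$), consider the stop $v=(u_s,\ell,m)$. Let $T_\ell$ be $\sigma_s$ followed by the elements of $S_v$ in increasing order. By Lemma 5(a) and (c), this is a text for the admissible set $S_v$, which bans all strings of length at most $\ell$.

Since $\mathbf M$ succeeds on $T_\ell$, Lemma 6(a) gives $n>|\sigma_s|$ and a string $e$ with $|e|>\ell$ such that $\mathbf M(T_\ell[n])$ names $e$. The texts $T_\ell$ are recursive uniformly in $\ell$. So a search recursive in $\mathbf M$ finds such a pair $n(\ell),e(\ell)$ for each $\ell$. By our supposition, some $e(\ell)$ is refuted by $g$. For such an $\ell$, let $e_s=e(\ell)$ and $\sigma'=T_\ell[n(\ell)]$.

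*Step 2.* Form $u_{s+1}$ from $\mathrm{sel}(\{e_0,\ldots,e_s\})$. On the longest initial segment where its strings agree with those of $u_s$, retain the stamps of $u_s$. Give every other entry a stamp greater than $s$ and greater than every number in $\sigma'$. Since $\mathrm{content}(\sigma')\subseteq S_{u_s}$, Lemma 5(a) gives $\mathrm{content}(\sigma')\subseteq S_{u_{s+1}}$.

*Step 3.* Obtain $\sigma_{s+1}$ by appending to $\sigma'$ all elements of $S_{u_{s+1}}$ that are at most $s$, and one element of $S_{u_{s+1}}$ greater than $s$.

By Lemma 4(b), the strings of the records $u_s$ converge. A stamp changes only when its own string or an earlier one changes. So the records $u_s$ converge to a valid record $z$. Let $T=\bigcup_s\sigma_s$. We claim that $\mathrm{content}(T)=S_z$.

For each $n$ and all large $s$, we have $\mathrm{content}(\sigma_s)\subseteq S_{u_s}\subseteq S_{z[n]}$. Thus $\mathrm{content}(T)\subseteq S_z$.

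Conversely, let $x\in S_z$. Any nonempty initial segment of any $u_s$ that has stamp at most $x$ was created before stage $x$. So the lengths of these segments are bounded, and for large $s$ all such segments of $u_s$ are initial segments of $z$. By Lemma 5(a), $x\in S_{u_s}$ for all large $s$, and Step 3 puts $x$ into $T$. This proves the claim.

By Step 3, $S_z$ is infinite, so it is admissible by Lemma 5(c). It bans all the strings $a_i$ of $z$. These strings are of the form $e_s$ for infinitely many different stages $s$. In each such stage, $\mathbf M$ output a grammar naming $e_s$ on a new initial segment of $T$. By Lemma 6(a), none of these grammars is for a member of $\mathrm{Min}_{\mathcal L_A}(S_z)$. Thus $\mathbf M$ fails on $T$, a contradiction. ∎

## 4 Randomization, Index Sets and Oracles

We first note that, in both models, coin tosses can achieve what no oracle can.

**Theorem 8** *For each of the models* **InfMin** *and* $\mathbf{Dense}_\delta\mathbf{Min}$*, there is an indexed family that a probabilistic machine learns with probability one, but that has no deterministic learner, computable or not.*

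PROOF. Let $A$ be always true. Then every $g$ refutes every string. Apply Theorem 7(a) and (c). ∎

Now we turn to the characterization problem. For a model $\mathbf J$, let $\mathrm{Ind}(\mathbf J)$ be the set of indices of indexed families that have a $\mathbf J$-learner. A structural characterization of $\mathbf J$ would be, in particular, a description of this set.

**Theorem 9**

*(a) $\mathrm{Ind}(\mathbf{InfMin})$ is many-one complete for $\Game\Sigma^0_3$. In particular, it is neither $\Pi^1_1$ nor $\Sigma^1_1$.*

*(b) $\mathrm{Ind}(\mathbf{Dense}_\delta\mathbf{Min})$ is many-one hard for $\Game\Pi^0_4$, and belongs to $\Game\Pi^0_5$.*

PROOF. For hardness, let $\Gamma=\Sigma^0_3$ in (a) and $\Gamma=\Pi^0_4$ in (b). Let $Z\in\Game\Gamma$ be given by a relation $G$, and put

$$A_n(f,g)\iff\neg G(n,f*g).$$

If $n\in Z$, a winning strategy $f$ for I satisfies the hypothesis of Theorem 7(b), so $\mathcal L_{A_n}$ has a learner. If $n\notin Z$, then II has a winning strategy $g$ by Lemma 1(a). This $g$ refutes every string, so $\mathcal L_{A_n}$ has no learner by Theorem 7(c). An index for $\mathcal L_{A_n}$ is computable from $n$.

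For the upper bounds, consider the game in which I plays numbers $i_0,i_1,\ldots$ and II plays a text, with content $S$. Player I wins iff the given program is an index of a family $\mathcal L=\{L_i\mid i\in N\}$ and one of the following holds:

- the model does not require success on texts for $S$;
- $L_{i_n}\in\mathrm{Min}_{\mathcal L}(S)$ for all but finitely many $n$.

A winning strategy for I computes a learner. Conversely, a learner yields a winning strategy if we replace each grammar for a member of $\mathcal L$ by a position of that member in the list $(L_i)$.

Being an index is a $\Pi^0_2$ condition. Given this, $L_i\in\mathrm{Min}_{\mathcal L}(S)$ is the $\Pi^0_2$ condition

$$S\subseteq L_i\ \wedge\ (\forall j)[\,S\not\subseteq L_j\ \vee\ L_j\not\subseteq L_i\ \vee\ L_i\subseteq L_j\,].$$

So the second alternative is $\Sigma^0_3$. In (a), the first alternative says that $S$ is finite or is contained in no $L_i$, which is also $\Sigma^0_3$. In (b), a lower bound on $\mathrm{card}(S\cap[0,n))$ is a $\Sigma^0_1$ property of the text. Hence being $\delta$-dense in $L_i$ is $\Pi^0_4$, and the first alternative is $\Pi^0_5$. ∎

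Our next result measures the computational power that a deterministic learner may need.

**Theorem 10** *Let $Z\subseteq N$.*

*(a) The following are equivalent:*

*(i) $Z$ and $N-Z$ belong to $\Game\Sigma^0_3$;*

*(ii) some indexed family has an* **InfMin***-learner, and all its* **InfMin***-learners compute $Z$.*

*(b) If $Z$ and $N-Z$ belong to $\Game\Pi^0_4$, then some indexed family has a $\mathbf{Dense}_\delta\mathbf{Min}$-learner, and all its $\mathbf{Dense}_\delta\mathbf{Min}$-learners compute $Z$.*

*In both parts the family can be taken to be of the form $\mathcal L_A$.*

PROOF. We prove (b) and the implication from (i) to (ii) together. Let $\Gamma$ be $\Pi^0_4$ or $\Sigma^0_3$ respectively, and identify $Z$ with its characteristic function. There is a $\Gamma$ relation $G$ such that, for $d\in\{0,1\}$, player I wins the game with condition $G(n,d,\cdot)$ iff $Z(n)=d$.

View $f$ as a recursive join of sequences $f',f_0,f_1,\ldots$, and view $g$ in the same way. Let $A(f,g)$ say that $f'\ne g'$ and that, for the least $n$ with $f'(n)\neq g'(n)$,

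$$\neg G(n,f'(n),f_n*g_n).$$

Since this $n$ is unique, it can be quantified either universally or existentially. So $A$ is $\Pi^0_3$ when $\Gamma=\Sigma^0_3$, and $\Sigma^0_4$ when $\Gamma=\Pi^0_4$.

Take $f'=Z$, and let $f_n$ be a winning strategy for I in $G(n,Z(n),\cdot)$. Then $A(f,g)$ fails for every $g$, so $\mathcal L_A$ has a learner by Theorem 7(b).

Now take $g'=Z$, and let $g_n$ be a winning strategy for II in $G(n,1-Z(n),\cdot)$, which exists by Lemma 1(a). Then $A(f,g)$ holds whenever $f'\ne Z$. Thus, if $g$ does not refute a string, all the bits of $f'$ specified by that string agree with $Z$. By Theorem 7(c), every learner for $\mathcal L_A$ computes a sequence of such strings with lengths tending to infinity. Hence it computes $Z$.

Finally, assume (ii). Player I wins the $\Sigma^0_3$ learning game from the proof of Theorem 9. Choose a winning strategy as in Lemma 1(c). It computes a learner, and hence computes $Z$ and $N-Z$. This gives (i). ∎

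For example, by Lemma 1(b), there is an **InfMin**-learnable indexed family all of whose learners compute Kleene's $\mathcal O$. By Theorem 7(a), a probabilistic machine learns the same family without an oracle.

## 5 Dense Sublanguages and the Power Set Axiom

Let $\mathrm{ZFC}^-$ be ZFC without the power set axiom, formulated with Collection. We write $\mathbb L_\beta$ for the levels of the constructible hierarchy. Let $\beta_0$ be the least ordinal such that $\mathbb L_{\beta_0}\models\mathrm{ZFC}^-$, and let $\mathrm{Th}$ be the set of (codes of) sentences true in $\mathbb L_{\beta_0}$. We use three classical facts:

- the subsets of $N$ in $\mathbb L_{\beta_0}$ form a model of second order arithmetic;
- $\Pi^1_1$ statements are absolute for transitive models of $\mathrm{ZFC}^-$ (Mostowski);
- every ordinal $\gamma<\beta_0$ is countable in $\mathbb L_{\gamma+\omega}$ (see [BP68, MS74]).

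The next lemma is a version of the argument of Friedman and Martin [Fri71, Mar18]. We include a proof of the form that we need.

**Lemma 11** *$\mathrm{Th}$ and its complement belong to $\Game\Pi^0_4$.*

PROOF. A sentence is outside $\mathrm{Th}$ iff its negation is in $\mathrm{Th}$, so it suffices to treat $\mathrm{Th}$. Let $\Theta$ be the theory

$$\mathrm{ZFC}^-+(V=\mathbb L)+\text{“no }\mathbb L_\beta\text{ satisfies }\mathrm{ZFC}^-\text{”}.$$

Up to isomorphism, its only well-founded model is $\mathbb L_{\beta_0}$. The theory has definable Skolem functions. So each complete consistent extension has a *term model*, all of whose elements are definable, and whose elementary diagram is uniformly recursive in the extension. The term model of $\mathrm{Th}$ embeds in $\mathbb L_{\beta_0}$. It is therefore well-founded and isomorphic to $\mathbb L_{\beta_0}$.

Call a set of sentences *legal for $\psi$* if it is a complete consistent extension of $\Theta+\psi$ whose term model has only standard natural numbers. This is a $\Pi^0_2$ condition.

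In the game for a sentence $\psi$, each player plays the characteristic function of a set of sentences. When both sets are legal, let $\mathfrak M$ and $\mathfrak N$ be the term models of I and II. Call an ordinal $\gamma$ of $\mathfrak N$ *matched* if there is a relation on a subset of $N$ such that

- the relation belongs to both models,
- $\mathfrak M$ regards it as a well-ordering, and
- $\mathfrak N$ regards it as a well-ordering of type $\gamma$.

This is a $\Sigma^0_2$ condition, as it asserts that two suitable terms exist and agree on all pairs of numerals.

Player I wins iff I's set is legal for $\psi$ and one of the following holds:

- II's set is not legal for $\neg\psi$;
- the unmatched ordinals of $\mathfrak N$ form a nonempty set with no least element.

Nonemptiness is $\Sigma^0_3$. Having no least element says that every ordinal is matched or has an unmatched ordinal below it, which is $\Pi^0_4$. So the winning condition is $\Pi^0_4$, uniformly in $\psi$.

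If $\psi\notin\mathrm{Th}$, then II wins by playing $\mathrm{Th}$, because $\mathfrak N$ is then well-founded.

Suppose that $\psi\in\mathrm{Th}$, that I plays $\mathrm{Th}$, and that II's set is legal for $\neg\psi$. Then $\mathfrak N$ is ill-founded, so its nonstandard ordinals form a nonempty set with no least element. They are all unmatched, since $\mathfrak M\cong\mathbb L_{\beta_0}$ is correct about well-orderings.

If $\gamma$ is a standard ordinal of $\mathfrak N$, then so is $\gamma+\omega$. Since $\mathfrak N\models\Theta$, we have $\gamma+\omega<\beta_0$. Thus $\mathbb L_{\gamma+\omega}$ belongs to both models. As $\gamma$ is countable there, $\gamma$ is matched. So the unmatched ordinals are exactly the nonstandard ones, and I wins. ∎

We can now prove the main result on dense sublanguages.

**Theorem 12** *For each rational $\delta\in(0,1)$, one can explicitly give an index of an indexed family $\mathcal L$ such that*

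*(a) $\mathcal L\in\mathbf{TxtEx}$, and a probabilistic machine $\mathbf{Dense}_\delta\mathbf{Min}$-learns $\mathcal L$ with probability one;*

*(b) ZFC proves that $\mathcal L$ has a deterministic $\mathbf{Dense}_\delta\mathbf{Min}$-learner;*

*(c) every such learner computes $\mathrm{Th}$;*

*(d) the existence of such a learner is provable neither in second order arithmetic nor in $\mathrm{ZFC}^-$, even if all true $\Pi^1_2$ sentences are added as axioms.*

PROOF. Apply the construction of Theorem 10(b) to the games of Lemma 11. The winning conditions of these games are given explicitly, and the construction is effective, so we obtain an explicit index. All our arguments take place in ZFC. Together with Theorem 7(a), this gives (a), (b) and (c).

For (d), recall that every element of $\mathbb L_{\beta_0}$ is definable in it without parameters. So $\mathrm{Th}\notin\mathbb L_{\beta_0}$, by Tarski's theorem on the undefinability of truth. The subsets of $N$ in $\mathbb L_{\beta_0}$ are closed under Turing reducibility. Hence, by (c), no learner for $\mathcal L$ belongs to $\mathbb L_{\beta_0}$.

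The statement that $\mathbf M$ is a learner for $\mathcal L$ is $\Pi^1_1$ in $\mathbf M$, and so is absolute. Therefore $\mathbb L_{\beta_0}$ satisfies "$\mathcal L$ has no learner". By the same absoluteness, it satisfies every true $\Pi^1_2$ sentence. ∎

A characterization by forbidden configurations says that a class is learnable iff there is no countable object with certain properties. If these properties are arithmetical, or even $\Pi^1_1$, then the condition is $\Pi^1_2$. Theorem 12 limits every such characterization.

**Corollary 13** *Let $C$ be a $\Pi^1_2$ condition that holds for every index in $\mathrm{Ind}(\mathbf{Dense}_\delta\mathbf{Min})$. Then neither second order arithmetic nor $\mathrm{ZFC}^-$ proves that every indexed family whose index satisfies $C$ has a $\mathbf{Dense}_\delta\mathbf{Min}$-learner.*

PROOF. That the index from Theorem 12 is an index of a family and satisfies $C$ is a true $\Pi^1_2$ sentence. Apply Theorem 12(d). ∎

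## 6 Conclusion

We determined the exact complexity of learnability, by arbitrary learners, for minimal extensions of infinite sublanguages, and we described the sets that such learners can be forced to compute. For dense sublanguages, we showed that the existence of a learner for a single indexed family can require the power set axiom. Thus, for these two models, the question of structural characterization raised in [JK08] has a negative answer, in the precise senses of Theorem 9 and Corollary 13. Our families are all identifiable from complete texts by machines, so the difficulty is caused by the missing data.

Several questions remain. Theorem 9(b) leaves a gap between $\Game\Pi^0_4$ and $\Game\Pi^0_5$. Our block construction uses $0<\delta<1$, and we do not know whether Theorem 12 holds for density one, or for sublanguages that are only required to have positive density. Finally, the classes learnable with probability one form a strictly larger collection in both models, and it would be interesting to know whether that collection has a simpler description.
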